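\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\FAP}{\mathbb{E}_\infty[\Gamma]}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{The False Alarm Period of Real-Time Nonparametric Anomaly Detection with a Finite Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The anomaly detector of Kurt, Y{\i}lmaz and Wang ranks each new score among $n$ nominal scores and accumulates $\log(\alpha/\hat p_t)$, where $\hat p_t$ is the empirical p-value, until a threshold $h$ is reached. Its average false alarm period is known to be at least $e^{(1-\theta)h}$, where $\alpha^{1-\theta}=\theta$, in the limit $n\to\infty$. We prove this bound for every finite $n$ and every $h$. We then determine the period up to a factor $1+o(1)$ as $h\to\infty$, uniformly over $h\le(\alpha-\epsilon)n$. The period becomes infinite at a threshold close to $\alpha n$, which we locate to within $O(1/n)$. As a consequence, the design formula $g(\alpha)e^{(1-\theta)h}$ is asymptotically the exact minimum of the period over all baseline sizes. For a given baseline size it is asymptotically accurate if and only if $n\gg h^2$ when $\alpha>1/4$, $n\gg h^2\log h$ when $\alpha=1/4$, and $n\gg h^{1/\theta}$ when $\alpha<1/4$. The asymptotic formula for the period extends to a general class of rank scores.
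\end{abstract}}

\maketitle

\section{Introduction}

\subsection{Background}

A detector that monitors a high-dimensional stream without a data model must learn nominal behavior from a finite record. Kurt, Y{\i}lmaz and Wang \cite{KYW} do this in three steps. Each observation is reduced to a scalar score. The score is ranked among $n$ stored nominal scores, which we call the baseline, to give an empirical p-value $\hat p_t$. Finally, a cumulative sum (CUSUM) of $\log(\alpha/\hat p_t)$ is compared with a threshold $h$.

Their main guarantee \cite[Theorem~2]{KYW} concerns the average false alarm period $\FAP$, the mean alarm time when no anomaly occurs. Let $0<\alpha<1/e$ and let $\theta\in(0,1)$ solve $\alpha^{1-\theta}=\theta$. In the limit $n\to\infty$ with $h$ fixed,
\begin{equation}\label{eq:old}
\FAP\ge e^{(1-\theta)h}.
\end{equation}
For choosing $h$ they propose the approximation
\begin{equation}\label{eq:apprx}
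\FAP\approx g(\alpha)\,e^{(1-\theta)h},
\end{equation}
with $g(\alpha)$ fitted by simulation.

In that limit the p-values are independent and uniform. For finite $n$ they share one estimation error, which is accumulated along with the evidence and alters the exponent. It is therefore not evident whether \eqref{eq:old} holds for the detector as it is run, how large $n$ must be for \eqref{eq:apprx}, or what replaces \eqref{eq:apprx} for smaller $n$. We answer these three questions.

\subsection{Related Work}

For independent and identically distributed (i.i.d.) increments with a known law, the CUSUM run length is well understood \cite{Page,Lorden71,Siegmund,PT}, and for exponential increments its mean is known exactly \cite{VR}. This covers $n=\infty$. In particular, the closed form of $g(\alpha)$ given below follows from classical theory, and we do not claim it as new.

For a fixed reference sample, the dependence among empirical p-values and their Dirichlet representation are studied in \cite{Bates,Gazin}. Precedence charts \cite{Chakraborti} and exceedance CUSUM charts \cite{Mukherjee} use only one or two reference order statistics, so their mean run length is a low-dimensional integral. It is known that such integrals can diverge \cite{Chakraborti}. Nguyen and Wang \cite{NW} bound the mean run length of rules that stop at the first, or the $k$th, small p-value. Ramdas \cite{Ramdas} treats thresholding and counting rules with a shared calibration sample. The detector of \cite{KYW} differs in that it uses all $n$ order statistics and its period is exponential in $h$.

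Another line of work obtains validity by changing the procedure. The reference set can be enlarged online so that randomized p-values become independent \cite{VNG}, or the threshold can be adjusted by the bootstrap \cite{GK}. We know of no earlier proof of \eqref{eq:old} for finite $n$, and of no sharp asymptotics for a rank CUSUM whose threshold grows with the size of a fixed reference sample.

Several of our tools come from elsewhere. The rate function for Dirichlet weights is a reversed Kullback--Leibler divergence. Ganesh and O'Connell \cite{GO} used it for the logarithmic asymptotics of predictive ruin probabilities. We use its dual form \cite{HT}; sharp bounds for Dirichlet sums with bounded coefficients appear in \cite{Belomestny}. Renewal theorems for converging sequences of laws, of which Lemma~3 is an instance, are developed in \cite{GS}. The role of a second exponential moment in estimating a ruin exponent, which underlies the transition at $\alpha=1/4$, is familiar from \cite{Grandell}.

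\subsection{Contributions}

Our results concern the detector in the form implemented in \cite{KYW}.
\begin{itemize}
\item We prove \eqref{eq:old} for every $n\ge1$ and $h>0$, with no correction term (Theorem~1).
\item We show that the period becomes infinite at $h=\alpha n+\frac12\log\frac{\alpha n}{2\pi}+O(1/n)$ (Theorem~2).
\item We find the exponent and the constant factor of the period, uniformly over $h\le(\alpha-\epsilon)n$ (Theorem~3).
\item We give a necessary and sufficient condition on $n$ for \eqref{eq:apprx}, compute its error at the critical scale, and show that \eqref{eq:apprx} is asymptotically the minimum over $n$ (Theorem~4).
\end{itemize}

\subsection{Organization}

Sec.~\ref{sec:prob} describes the detector and our approach. Sec.~\ref{sec:analysis} states the results, Sec.~\ref{sec:eval} evaluates the formulas numerically, and Sec.~\ref{sec:conc} concludes. Proofs are in the appendices. We write $x^+=\max\{0,x\}$ and $\E[X;A]=\E[X1_A]$, and $\sim$ means that a ratio tends to one.

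\section{Problem Description and Solution Approach}\label{sec:prob}

\subsection{Problem Description}

The score function is learned from data independent of the baseline and of the stream, and we condition on those data. When there is no anomaly, the $n$ baseline scores ($n$ is $N_2$ in \cite{KYW}) and the online scores are then i.i.d. As in \cite{KYW}, their distribution is assumed continuous. Let $R_t\in\{0,\dots,n\}$ be the number of baseline scores that exceed the score at time $t$. The detector is
\begin{equation}\label{eq:det}
\hat p_t=\frac{\max\{R_t,1\}}{n},\qquad g_t=\Big(g_{t-1}+\log\frac{\alpha}{\hat p_t}\Big)^+,\qquad \Gamma=\inf\{t:g_t\ge h\},
\end{equation}
with $g_0=0$. The floor $1/n$ on $\hat p_t$ is the one used in all experiments of \cite{KYW}. The expectation $\FAP$ is over both the baseline and the stream.

Throughout, $\alpha\in(0,1/e)$ is fixed, and
\[
N=n+1,\qquad \lambda=1-\theta,\qquad \kappa=\log(1/\alpha),\qquad I=1/\theta-\kappa>0 .
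\]
The root $\theta$ increases with $\alpha$ and equals $1/2$ at $\alpha=1/4$. The possible increments, and the sum of the positive ones, are
\[
a_j=\log\frac{\alpha n}{\max\{j,1\}}\quad(0\le j\le n),\qquad H_n=\sum_{j=0}^n a_j^+ .
\]
If $\alpha n\le1$, no increment is positive and $\Gamma=\infty$.

\subsection{Proposed Solution Approach}

Assume $\alpha n>1$. Given the baseline, the $R_t$ are i.i.d. Their probabilities $\W=(W_0,\dots,W_n)$ are the spacings of $n$ uniform variables. We may therefore write $W_j=E_j/S$, where $E_0,\dots,E_n$ are independent standard exponential variables and $S=\sum_jE_j$ is independent of $\W$. With $L(\W)=\E_\infty[\Gamma\mid\W]$, we have $\FAP=\E[L(\W)]$. Define
\[
m_\W(u)=\sum_jW_je^{ua_j},\qquad Z(u)=\sum_jE_j(e^{ua_j}-1),\qquad \Lambda=\sup\{u\ge0:m_\W(u)\le1\}.
\]
The conditional period $L(\W)$ behaves like $e^{h\Lambda}$, so we need the law of the random exponent $\Lambda$. By convexity,
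\begin{equation}\label{eq:half}
\{\Lambda\ge u\}=\{Z(u)\le0\},
\end{equation}
which is a half-space in $(E_0,\dots,E_n)$. Log-concavity bounds its probability for every $n$, and exponential tilting gives its asymptotics. The tilting leads to the functions
\begin{equation}\label{eq:Psi}
K_n(u,b)=\sum_{j=0}^n\log(1-b+be^{ua_j}),\qquad J_n(u)=\max_{0\le b\le1}K_n(u,b),\qquad \Psi_n(h)=\sup_{u\ge0}\{uh-J_n(u)\}.
\end{equation}
For $u>0$, $K_n$ is strictly concave in $b$, and we denote its maximizer by $b_n(u)$. It is convex in $u$, so $\Psi_n(h)$ is the value of a concave--convex problem in two real variables.

\section{False Alarm Analysis}\label{sec:analysis}

\subsection{Bounds for Every Baseline Size}

The first theorem removes the limit from \eqref{eq:old}.

\textbf{Theorem 1:} Let $n\ge1$ and $h>0$.

(a) We have
\begin{equation}\label{eq:main}
\FAP\ \ge\ \max\Big\{\frac1\alpha,\ q(\alpha)\big(e^{\lambda h}-1\big)\Big\}\ \ge\ e^{(1-\theta)h},
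\end{equation}
where $q(\alpha)=\frac{\theta}{\alpha(1+\theta)}$ for $\alpha<1/4$ and $q(\alpha)=\frac1{2e\alpha\lambda}$ for $\alpha\ge1/4$.

(b) For every $u>0$ such that $b=b_n(u)<1$,
\[
\FAP\ \ge\ \frac{\exp\{uh-J_n(u)-1\}}{1+\sqrt{3Nb/(1-b)}} .
\]

\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

By part (a), the threshold $h=\lambda^{-1}\log A$ guarantees a period of at least $A$, whatever the baseline size. Part (b) gives a finite-sample bound with the exponent $\Psi_n(h)$, which Theorem~3 shows to be the correct one.

\textit{Remark 1:} Part (a) also holds for the conformal p-value $(R_t+1)/(n+1)$. That p-value is at least the one in \eqref{eq:det} computed with one more baseline score, and larger p-values delay the alarm. Similarly, if $R_t$ also counts ties, comparison with random tie-breaking extends Theorem~1 to discontinuous score distributions.

\textit{Remark 2:} The floor in \eqref{eq:det} is necessary. Without it, $R_t=0$ triggers an alarm, and so do $\ell=\lceil h/a_1\rceil$ consecutive occurrences of $R_t=1$ when $\alpha n>1$. Hence $L(\W)\le\min\{1/W_0,\ell W_1^{-\ell}\}$. The density of $(W_0,W_1)$ is at most $n^2$, so $\FAP\le n^2(1+\log\ell+\ell)$. This is linear in $h$, and \eqref{eq:old} fails for large $h$.

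With the floor, large thresholds have the opposite effect.

\textbf{Theorem 2:} Let $\alpha n>1$ and $k=\lceil\alpha n\rceil-1$. Then $\FAP<\infty$ if $h\le H_n-1/k$, and $\FAP=\infty$ if $h\ge H_n$. Moreover,
\[
H_n=\alpha n+\tfrac12\log\frac{\alpha n}{2\pi}+O(1/n).
\]

\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

\subsection{Exact Asymptotics}

We next evaluate the period below this critical threshold. Let $\nu$ be the law of $\log(\alpha/U)$ for $U$ uniform on $(0,1)$. Put
\[
K_\infty(u,b)=\int\log(1-b+be^{ua})\,\nu(da),
\]
and define $J_\infty$, $b_\infty$ and $\Psi_\infty$ from $K_\infty$ as in \eqref{eq:Psi}. For $0<\rho<\alpha$, let $u_\rho>\lambda$ be the unique solution of $J_\infty'(u)=\rho$, and let $b_\rho=b_\infty(u_\rho)$. For $\rho=0$, put $(u_\rho,b_\rho)=(\lambda,0)$. The baselines that dominate the period have an increment law close to
\[
F_\rho(da)=\frac{\nu(da)}{1-b_\rho+b_\rho e^{u_\rho a}} .
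\]

For a law $F$ with $\int e^{ua}dF=1$, $u>0$, and a random walk $S_t$ with increment law $F$, the classical CUSUM constant is
\begin{equation}\label{eq:CF}
\mathcal C(F)=u\Big(\int ae^{ua}\,dF\Big)\exp\Big\{2\sum_{t\ge1}\frac1t\,\E\big[\min\{1,e^{uS_t}\}\big]\Big\}.
\end{equation}
Define $G(0)=\mathcal C(\nu)$ and
\[
G(\rho)=\frac{\rho\;\mathcal C(F_\rho)}{b_\rho\sqrt{-\det\nabla^2K_\infty(u_\rho,b_\rho)}},\qquad 0<\rho<\alpha .
\]

\textbf{Theorem 3:} The function $G$ is positive and continuous on $[0,\alpha)$, and
\begin{equation}\label{eq:g}
G(0)=g(\alpha)\triangleq\frac{1}{\theta(1-\theta)(1+\theta\log\alpha)} .
\end{equation}
For every $\epsilon\in(0,\alpha)$, as $h\to\infty$,
\begin{equation}\label{eq:sharp}
\FAP=(1+o(1))\;G(h/n)\;e^{\Psi_n(h)},
\end{equation}
uniformly over all $n$ with $h\le(\alpha-\epsilon)n$.

\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

\textit{Remark 3:} The proof of \eqref{eq:sharp} uses only the following property of the increments $a_0,\dots,a_n$.
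\begin{itemize}
\item[(A)] They are bounded below by a constant $-\kappa$. Their empirical law $\nu_n$ converges weakly to a continuous law $\nu$. For some $0<\lambda<\lambda'$, we have $\int e^{\lambda a}d\nu=1$ and $\sup_n\int e^{\lambda'a}d\nu_n<\infty$.
\end{itemize}
For \eqref{eq:det}, any $\lambda'\in(\lambda,1)$ will do. Thus \eqref{eq:sharp} holds for every CUSUM of rank scores satisfying (A), with $\int a^+d\nu$ in place of $\alpha$.

\subsection{Required Baseline Size}

It remains to compare \eqref{eq:sharp} with \eqref{eq:apprx}. Let $\zeta$ be the Riemann zeta function and let $\phi(x)=x-\log(1+x)$. For $y\ge0$, put $v=\theta y/I$ and
\[
r_n=\begin{cases}\sqrt n,&\alpha>1/4,\\[3pt] \sqrt{n/\log N},&\alpha=1/4,\\[3pt] n^\theta,&\alpha<1/4,\end{cases}
\qquad
\Omega(y)=\begin{cases}\lambda^2y^2/\big(2(1-2\lambda)I^2\big),&\alpha>1/4,\\[3pt] y^2/(8I^2),&\alpha=1/4,\\[3pt]
-(1+\zeta(\lambda))v+\phi(v)+\sum_{j\ge1}\phi(vj^{-\lambda}),&\alpha<1/4.\end{cases}
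\]
Put also $\Omega(\infty)=\infty$.

\textbf{Theorem 4:} If $h\to\infty$ and $h/r_n\to y\in[0,\infty]$, then
\[
\frac{\FAP}{g(\alpha)e^{(1-\theta)h}}\longrightarrow e^{\Omega(y)},
\]
and $\Omega(y)>0$ for $y>0$. Consequently, the ratio tends to one if and only if $h/r_n\to0$, and
\begin{equation}\label{eq:inf}
\inf_{n\ge1}\FAP\ \sim\ g(\alpha)\,e^{(1-\theta)h}\qquad(h\to\infty).
\end{equation}

\begin{proof}
See Appendix~\ref{app:4}.
\end{proof}

By \eqref{eq:inf}, the bound \eqref{eq:old} can be multiplied by $g(\alpha)-o(1)$ simultaneously for all $n$, and by no larger constant.

\section{Performance Evaluation}\label{sec:eval}

Table~\ref{tab} compares \eqref{eq:g} with the Monte Carlo values reported in \cite{KYW}; we ran no new simulations. The last row is the order that $n$ must exceed for \eqref{eq:apprx} to be asymptotically exact. It grows quickly as $\alpha$ decreases, because the exponent is then governed by the few largest baseline scores.

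\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|cccccccc|}
\hline
$\alpha$&0.01&0.05&0.1&0.15&0.2&0.25&0.3&0.35\\\hline
$\theta$&0.0105&0.0598&0.137&0.234&0.353&0.5&0.681&0.907\\
$g(\alpha)$ from \eqref{eq:g}&101.2&21.7&12.4&10.0&10.1&13.0&25.7&245\\
$g(\alpha)$ simulated in \cite{KYW}&101&21.8&12.1&9.9&10.1&13&25.8&230\\
Critical order of $n$&$h^{95.3}$&$h^{16.7}$&$h^{7.29}$&$h^{4.28}$&$h^{2.83}$&$h^2\log h$&$h^2$&$h^2$\\\hline
\end{tabular}
\caption{The constant in \eqref{eq:apprx} and the baseline size that the approximation requires.}
\label{tab}
\end{table}

The critical scale is reached at ordinary sizes. One experiment in \cite{KYW} has $\alpha=0.2$ and $n=4738$, so $r_n\approx19.8$. A target period of $10^6$ in \eqref{eq:apprx} would give $h\approx17.8$, and hence $h/r_n\approx0.9$.

\section{Conclusions}\label{sec:conc}

The false alarm bound of \cite{KYW} holds for every baseline size. For large thresholds the period is $G(h/n)e^{\Psi_n(h)}$ to first order, as long as $h/n$ stays away from $\alpha$ from below, and it is infinite for $h\ge H_n$. The infinite-baseline formula is asymptotically the least favorable case, and it is accurate exactly when $h=o(r_n)$.

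These statements average over the baseline. When $h\gg r_n$ the average is dominated by rare baselines, so a large period does not exclude early alarms for the baseline at hand; see \cite{Mei,Ramdas} on this limitation of the criterion. We have also not determined the best constant in \eqref{eq:main} at a fixed $h$.

\appendices

\section{Proof of Theorem 1}\label{app:1}

We may assume $\alpha n>1$. Let $a_{\max}=\max_ja_j$ and $V(\W)=\sum_jW_j(a_j^+)^2$. For a random walk $S_t$, let $\tau=\inf\{t\ge1:S_t\le0\}$ and $T_x=\inf\{t:S_t\ge x\}$. Splitting the CUSUM at its returns to zero gives Page's formula \cite{Page} for its mean run length:
\begin{equation}\label{eq:page}
L=\frac{\E[\min\{\tau,T_h\}]}{\Prob(T_h<\tau)} .
\end{equation}

\textbf{Lemma 1:} Almost surely,
\begin{equation}\label{eq:crude}
e^{h\Lambda}\le L(\W)\le\frac{4(h+a_{\max})^2}{V(\W)}\,e^{(h+a_{\max})\Lambda}.
\end{equation}
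If $0<u\le\Lambda$, then also $L(\W)\ge(e^{uh}-1)/\beta$, where $\beta=\sum_jW_j(e^{ua_j}-1)^+$.

\begin{proof}
Condition on $\W$. Since $e^{\Lambda S_t}$ is a martingale, $\Prob(T_h<\infty)\le e^{-h\Lambda}$, and \eqref{eq:page} gives the first inequality.

For $y\ge1$ and $x\ge0$ we have $\max\{1,yx\}\le\max\{1,x\}+(y-1)x$. Hence $m_\W(u)\le1$ implies $\E[e^{ug_t}\mid g_{t-1}]\le e^{ug_{t-1}}+\beta$. Optional stopping and Fatou's lemma give $e^{uh}\le1+\beta L(\W)$.

For the upper bound, put $\delta=2/(h+a_{\max})$ and $z=\Lambda+\delta$. We have $m_\W(\Lambda)=1$, $m_\W'(\Lambda)\ge0$, and $m_\W''\ge V$ on $[0,\infty)$. So $m_\W(z)\ge1+\delta^2V/2$, and
\[
\E[e^{zg_t}\mid g_{t-1}]\ge m_\W(z)e^{zg_{t-1}}\ge e^{zg_{t-1}}+\delta^2V/2 .
\]
Since $g_t\le h+a_{\max}$ for $t\le\Gamma$, optional stopping gives $L(\W)\delta^2V/2\le e^2e^{(h+a_{\max})\Lambda}$. Finally, $e^2/2<4$.
\end{proof}

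We use two known facts about log-concave laws. They apply to every nonconstant linear function of $(E_j)$ or of $\W$, since linear maps preserve log-concavity.

\textbf{Lemma 2:} Let the real variable $X$ have a log-concave density $f$, distribution function $\Phi$ and standard deviation $\sigma$. Then
\begin{itemize}
\item[(i)] $1/e\le\Phi(\E X)\le1-1/e$ (Gr\"unbaum's inequality \cite{Grunbaum,LV});
\item[(ii)] $f\ge\min\{\Phi,1-\Phi\}/(\sqrt3\,\sigma)$ (Bobkov \cite[Sec.~4]{Bobkov}).
\end{itemize}

\begin{proof}[Proof of Theorem 1(a)]
With $k=\lceil\alpha n\rceil-1$, the positive increments are $a_0,\dots,a_k$. Their total probability has the $\mathrm{Beta}(k+1,n-k)$ law. An alarm needs a positive increment, so
\[
\FAP\ge\E\big[(W_0+\dots+W_k)^{-1}\big]=n/k>1/\alpha .
\]

\emph{Step 1: Reduction to a half-space.}
Let $x(t)=(\alpha n/t)^\lambda=\theta(n/t)^\lambda$ and $x_j=e^{\lambda a_j}$. Thus $x_j=x(j)$ for $j\ge1$, and $x_0=x_1>1$. Put $s=\min\{1,1/(2\theta)\}$, so that $1/2\le s\le2^{-\theta}/\theta$. Direct integration gives
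\[
\int_0^n(x-1)=0,\qquad\int_0^\infty(x-1)^+=\frac{\alpha n\lambda}{\theta},\qquad\int_0^{1/2}(x-1)=\frac{2^{-\theta}x_1}{\theta}-\frac12\ge s(x_1-1).
\]
A convex function is at most its average over a unit interval centered at the point, and $x<1$ on $[n,\infty)$. Therefore
\begin{equation}\label{eq:sums}
s(x_0-1)+\sum_{j=1}^n(x_j-1)\le0,\qquad s(x_0-1)+\sum_{j=1}^n(x_j-1)^+\le\frac{\alpha n\lambda}{\theta}.
\end{equation}
Define the independent variables
\[
A=\sum_{j>k}E_j(1-x_j),\qquad B_s=sE_0(x_0-1)+\sum_{j=1}^kE_j(x_j-1).
\]
By \eqref{eq:half}, $\{\Lambda\ge\lambda\}=\{B_1\le A\}$. Lemma~1 gives
\begin{align*}
\frac{\FAP}{e^{\lambda h}-1}&\ge\E[S/B_1;B_1\le A]=n\,\E[1/B_1;B_1\le A]\\
&\ge ns\,\E[1/B_s;B_s\le A]\ge\frac{ns\,\Prob(B_s\le A)}{\E[B_s]} .
\end{align*}
The equality holds because $S$ is independent of $\W$ and $\E[1/S]=1/n$. The next step holds because the density of $E_0$ is at least $s$ times that of $sE_0$. The last step uses Jensen's inequality and the nonnegative correlation of $1/B_s$ and $\Prob(A\ge B_s\mid B_s)$, which both decrease in $B_s$. By \eqref{eq:sums},
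\begin{equation}\label{eq:red}
\FAP\ge\frac{s\theta}{\alpha\lambda}\,\Prob(B_s\le A)\,(e^{\lambda h}-1).
\end{equation}
Also $\E[B_s-A]\le0$ by \eqref{eq:sums}, so $\Prob(B_s\le A)\ge1/e$ by Lemma~2(i). For $\alpha\ge1/4$ we have $s\theta=1/2$, and the first inequality in \eqref{eq:main} follows.

\emph{Step 2: The case $\alpha<1/4$.}
Now $s=1$ and $z\triangleq1/\theta-2>0$. Let $X=m_\W(\lambda)$, with standard deviation $\sigma$. By \eqref{eq:red} it suffices to prove
\begin{equation}\label{eq:target}
\Prob(X\le1)\ge\frac{1-\theta}{1+\theta}=\frac{z+1}{z+3}.
\end{equation}
Convexity and $(3/2)^\theta\ge1+2\theta/5$ give
\[
\sum_{j=0}^nx_j\le2x_1+\int_{3/2}^{n+1/2}x\le N-x_1\Big(\frac{(3/2)^\theta}{\theta}-2\Big)\le N-x_1\Big(z+\frac25\Big).
\]
Put $p=2\lambda-1=z/(z+2)\in(0,1)$. The Dirichlet variance formula and $(2/3)^p\le1-p/3$ give
\[
N^2\sigma^2\le\sum_{j=0}^nx_j^2\le x_1^2\Big(2+\int_{3/2}^\infty t^{-2\lambda}dt\Big)=x_1^2\Big(2+\frac{(2/3)^p}{p}\Big)\le x_1^2\Big(\frac83+\frac2z\Big).
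\]
Hence $\E X<1$ and
\[
\frac{(1-\E X)^2}{\sigma^2}\ge\frac38\cdot\frac{z(z+2/5)^2}{z+3/4}\ge\frac38z^2\ge\frac{z^2}3 .
\]
With $Q(y)=\Prob(X\le\E X+\sqrt3\sigma y)$, this shows that $\Prob(X\le1)\ge Q(z/3)$.

By Lemma~2, $Q(0)\ge1/e$ and $Q'\ge\min\{Q,1-Q\}$ almost everywhere. Put $y_0=1-\log2$. Integration gives $Q\ge Q_0$, where $Q_0(y)=e^{y-1}$ on $[0,y_0]$ and $Q_0(y)=1-\frac12e^{y_0-y}$ for $y\ge y_0$. We claim that $(1+y)(1-Q_0(y))\le2/3$. On $[0,y_0]$ this follows from
\[
3(1+y)e^{y-1}-(3y+1)\ge1.1\,(1+2y+1.5y^2)-(3y+1)=0.1-0.8y+1.65y^2>0 .
\]
For $y\ge y_0$ it follows because $(1+y)e^{-y}$ decreases. At $y=z/3$ the claim gives \eqref{eq:target}.

\emph{Step 3: The second inequality in \eqref{eq:main}.}
It suffices to show $(1-\alpha)q(\alpha)\ge1$. The average of the two terms in the maximum, with weights $\alpha$ and $1-\alpha$, is then at least $e^{\lambda h}$.

Let $\alpha\ge1/4$, so $\lambda\le1/2$. The function $\lambda\mapsto1/\alpha=\exp\{\sum_{i\ge0}\lambda^i/(i+1)\}$ is convex. At $\lambda=1/2$ it has value $4$ and slope $16(1-\log2)<6$. Hence $1/\alpha-1\ge6\lambda>2e\lambda$, as required.

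Let $\alpha<1/4$ and $r=1/\theta>2$. The claim is $1/\alpha\ge r+2$. Since $1/\alpha=r^{r/(r-1)}$, it is equivalent to $\log r-(r-1)\log(1+2/r)\ge0$. The left side vanishes at $r=2$, and for $r\ge2$ its derivative is
\[
\frac3{r+2}-\int_r^{r+2}\frac{dt}t\ \ge\ \frac3{r+2}-\frac1r-\frac1{r+2}\ \ge\ 0 .\qedhere
\]
\end{proof}

Part (b) and Appendix~\ref{app:3} use the following change of measure. For $u>0$ and $b=b_n(u)$, put
\[
D_j=1-b+be^{ua_j},\qquad y_j=\frac{e^{ua_j}-1}{D_j},\qquad\pi_j=\frac{be^{ua_j}}{D_j}\in[0,1],\qquad\sigma^2=\sum_jy_j^2=-\partial_b^2K_n(u,b).
\]
Under $\Prob_u$, let $E_j=\xi_j/D_j$ with independent standard exponential $\xi_j$. Then
\begin{equation}\label{eq:tilt}
\frac{d\Prob}{d\Prob_u}=e^{-J_n(u)+bZ(u)} .
\end{equation}
If $\partial_bK_n(u,b)=\sum_jy_j$ vanishes, then $by_j=1-1/D_j$ gives
\begin{equation}\label{eq:norm}
\sum_j\frac1{D_j}=\sum_j\frac{e^{ua_j}}{D_j}=N,\qquad Z(u)=\sum_jy_j(\xi_j-1).
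\end{equation}

\begin{proof}[Proof of Theorem 1(b)]
By \eqref{eq:crude} and \eqref{eq:half}, $\FAP\ge e^{uh}\Prob(Z(u)\le0)$. If $b=0$, then $J_n(u)=0$ and $\E[Z(u)]=\partial_bK_n(u,0)\le0$, so Lemma~2(i) gives the claim.

If $0<b<1$, then \eqref{eq:norm} holds. Let $M(r)=\Prob_u(-r\le Z(u)\le0)$. Lemma~2 gives $M'\ge(1/e-M)/(\sqrt3\sigma)$, so $M(r)\ge e^{-1}(1-e^{-r/(\sqrt3\sigma)})$. By \eqref{eq:tilt},
\[
e^{J_n(u)}\,\Prob(Z(u)\le0)=\int_0^\infty be^{-br}M(r)\,dr\ge\frac{e^{-1}}{1+\sqrt3\,b\sigma}.
\]
Finally, $by_j=(\pi_j-b)/(1-b)$ and $\sum_j\pi_j^2\le\sum_j\pi_j=Nb$. Hence $b^2\sigma^2\le Nb/(1-b)$.
\end{proof}

\section{Proof of Theorem 2}\label{app:2}

\begin{proof}
Let $u\ge1$. Suppose that $E_j\le e^{-ua_j}$ for $0\le j\le k$ and $E_n\ge2(k+1)$. Since $e^{ua_n}=\alpha^u<1/2$, we then have $Z(u)\le0$. Consequently $\Prob(\Lambda\ge u)\ge(2e^2)^{-k-1}e^{-uH_n}$. For $h\ge H_n$, \eqref{eq:crude} gives
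\[
\FAP\ge\E[e^{h\Lambda}]\ge\int_1^\infty he^{hu}\,\Prob(\Lambda\ge u)\,du=\infty .
\]

Now let $h\le H_n-1/k$. Since $a_k\le\log(1+1/k)\le1/k$, the sequence of ranks $0,1,\dots,k-1$ forces an alarm. So does the rank $k$ repeated $\ell=\lceil h/a_k\rceil$ times. Considering disjoint blocks of observations, we obtain
\[
L(\W)\le\frac{k}{W_0\cdots W_{k-1}}\qquad\text{and}\qquad L(\W)\le\frac{\ell}{W_k^{\ell}} .
\]
Take the geometric mean of these bounds with weights $1-1/(2\ell)$ and $1/(2\ell)$. Every $W_j$ then has an exponent greater than $-1$, so the result is integrable over the simplex.

The expansion of $H_n=\log(\alpha n)+\log((\alpha n)^k/k!)$ follows from Stirling's formula and $0<\alpha n-k\le1$.
\end{proof}

\section{Proof of Theorem 3}\label{app:3}

We first extend the classical CUSUM asymptotics to a varying increment law.

\textbf{Lemma 3:} Let $F_i$ be laws on $[-\kappa,\infty)$ converging weakly to a continuous law $F$. Suppose that $\int e^{ua}dF=1$ and $\sup_i\int e^{u'a}dF_i<\infty$ for some $0<u<u'$. For large $i$, the equation $\int e^{u_ia}dF_i=1$ has a unique positive root $u_i$. If $h_i\to\infty$, the CUSUM with increment law $F_i$ and threshold $h_i$ has mean run length $(1+o(1))\,\mathcal C(F)e^{u_ih_i}$.

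\begin{proof}
The moment generating functions are convex and converge on $[0,u')$. So $u_i$ exists, $u_i\to u$, and $\int e^{u_ia/2}dF_i\le\varrho<1$ for large $i$. Use tildes for the tilted laws $e^{u_ia}F_i(da)$ and $e^{ua}F(da)$. These converge weakly with their first two moments, and $\tilde\mu=\int ae^{ua}dF>0$. Chernoff's bound gives
\begin{equation}\label{eq:geom}
\Prob_i(S_t>0)\le\varrho^t,\qquad\tilde\Prob_i(S_t\le0)\le\varrho^t .
\end{equation}
Let $\chi(x)=S_{T_x}-x$, and let $\Sigma=\sum_{t\ge1}t^{-1}\{\Prob(S_t>0)+\tilde\Prob(S_t\le0)\}$, which is the series in \eqref{eq:CF}. For the fixed law $F$, the renewal theorem and Spitzer's identities \cite[Ch.~VIII]{Siegmund} state that
\begin{equation}\label{eq:spitzer}
z_F\triangleq\lim_{x\to\infty}\tilde\E[e^{-u\chi(x)}]=\frac{e^{-\Sigma}}{u\tilde\mu},\qquad\frac{\E[\tau]}{\tilde\Prob(\tau=\infty)}=e^{\Sigma}.
\end{equation}

We claim that $\tilde\E_i[e^{-u_i\chi(x_i)}]\to z_F$ whenever $x_i\to\infty$. Lorden's inequality \cite{Lorden70} gives $\sup_x\tilde\E_i[\chi(x)]\le\tilde\E_i[S_1^2]/\tilde\E_i[S_1]\le C$. Fix $M>0$. At the first passage over $x_i-2M$, the remaining distance to $x_i$ lies in $[M,2M]$ with probability at least $1-C/M$. Moreover,
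\[
\tilde\E_i[e^{-u_i\chi(x)}]\to\tilde\E[e^{-u\chi(x)}]\quad\text{uniformly in }x\in[M,2M].
\]
To see this, take any convergent sequence of levels, couple the increments so that they converge almost surely, and note that the limiting walk almost surely never equals the limiting level. The claim follows from the strong Markov property on letting $i\to\infty$ and then $M\to\infty$.

By change of measure,
\[
e^{u_ih_i}\,\Prob_i(T_{h_i}<\tau)=\tilde\E_i[e^{-u_i\chi(h_i)};T_{h_i}<\tau].
\]
Fix $t$. By \eqref{eq:geom}, replacing the last event by $\{\tau>t\}$ changes the right side by $O(\varrho^t)+o(1)$. By the Markov property at time $t$ and the claim, the new expression tends to $z_F\tilde\Prob(\tau>t)$. Letting $t\to\infty$, we see that the left side tends to $z_F\tilde\Prob(\tau=\infty)$. By \eqref{eq:geom} and dominated convergence, $\E_i[\min\{\tau,T_{h_i}\}]\to\E[\tau]$. Now \eqref{eq:page} and \eqref{eq:spitzer} give the constant $e^\Sigma/z_F=u\tilde\mu e^{2\Sigma}=\mathcal C(F)$.
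\end{proof}

We also use Bernstein's inequality \cite[Sec.~2.8]{Vershynin}: for real coefficients $f_j$ and $t>0$,
\begin{equation}\label{eq:bern}
\Prob\Big(\Big|\sum_jf_j(\xi_j-1)\Big|>t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_jf_j^2},\frac{t}{\max_j|f_j|}\Big\}\Big).
\end{equation}
In particular, the $L^p$ norm of this sum is at most $C_p(\sum_jf_j^2)^{1/2}$. Here and below, $c$ and $C$ are positive constants independent of $n$ and $h$.

\begin{proof}[Proof of Theorem 3]
By \eqref{eq:spitzer}, $\mathcal C(F)=1/(u\tilde\mu z_F^2)$. For $F=\nu$, the tilted increment is an exponential variable of rate $\theta$, minus $\kappa$. So $\tilde\mu=I$ and $z_F=\theta/(\theta+\lambda)=\theta$, which proves \eqref{eq:g}.

From now on we use only (A), with $\alpha=\int a^+d\nu$ and $I=\int ae^{\lambda a}d\nu$. We prove that
\begin{equation}\label{eq:seq}
e^{-\Psi_n(h)}\,\FAP\to G(\rho)\qquad\text{whenever }h\to\infty\text{ and }h/n\to\rho\in[0,\alpha).
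\end{equation}
A diagonal argument then shows that $G$ is continuous, and compactness gives the uniformity. Throughout, $n$ is large.

\emph{Step 1: The saddle point.}
Since $\nu$ has negative mean, $\sum_ja_j<0$. The equation $\sum_j(e^{ua_j}-1)=0$ has a positive root $\lambda_n\to\lambda$. We have $K_n(u,0)=0$ and $K_n(u,1)=u\sum_ja_j<0$. Hence $b_n(u)=0$ for $u\le\lambda_n$ and $0<b_n(u)<1$ for $u>\lambda_n$, and \eqref{eq:norm} holds for all $u\ge\lambda_n$.

The function $J_n$ is convex and continuously differentiable, and it vanishes on $[0,\lambda_n]$. For $u>\lambda_n$, implicit differentiation gives
\begin{equation}\label{eq:J2}
J_n'=\sum_ja_j\pi_j,\qquad J_n''=\partial_u^2K_n+\frac{(\partial_u\partial_bK_n)^2}{\sigma^2}=\frac{-\det\nabla^2K_n}{\sigma^2}>0,
\end{equation}
where $\partial_u^2K_n=\sum_ja_j^2\pi_j(1-\pi_j)$ and $\partial_u\partial_bK_n=\sum_ja_je^{ua_j}/D_j^2$. Also $uH_n-N\log2\le K_n(u,\frac12)\le J_n(u)\le uH_n$, so $J_n'$ increases from $0$ to $H_n$. The same reasoning shows that $J_\infty'$ increases strictly from $0$ to $\alpha$ on $[\lambda,\infty)$, so $u_\rho$ is well defined.

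Let $u^*>\lambda_n$ solve $J_n'(u^*)=h$, so that $\Psi_n(h)=u^*h-J_n(u^*)$. Put
\[
\eta=(\log n)^{-2},\qquad\cU=[u^*-\eta,u^*+\eta]\cap[\lambda_n,\infty).
\]
The integrand of $K_\infty$ is continuous and bounded in absolute value by $u|a|$. By (A), $K_n/N\to K_\infty$ locally uniformly on $[0,\infty)\times[0,1]$. Convexity and uniqueness of the maximizers now give $u^*\to u_\rho$, $\Psi_n(h)/n\to\Psi_\infty(\rho)$, and $b_n(u)\to b_\rho$ uniformly on $\cU$.

\emph{Step 2: Curvature.}
Let $w_j=1/(ND_j)$ and $\bar m_u(z)=\sum_jw_je^{za_j}$. By \eqref{eq:norm}, $\bar m_u(0)=\bar m_u(u)=1$. Fix $\varepsilon>0$ with $\lambda+4\varepsilon<\lambda'$. For $u\in\cU$ and $0\le z\le u_\rho+2\varepsilon$,
\begin{equation}\label{eq:dom}
(1+a_j^2)\,w_je^{za_j}\le CN^{-1}e^{(\lambda+4\varepsilon)a_j}.
\end{equation}
This follows from $a_j\ge-\kappa$, together with $D_j\ge1/2$ when $\rho=0$ and $D_j\ge be^{ua_j}$ when $\rho>0$.

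By (A), $e^{\lambda'a_{\max}}\le Cn$. Define $\gamma\in(0,1/4)$ by $4\gamma=1-(\lambda+4\varepsilon)/\lambda'$. The right sides of \eqref{eq:dom} have a bounded sum and are each $O(n^{-4\gamma})$, so their squares sum to $O(n^{-4\gamma})$. By \eqref{eq:dom} and (A), $\bar m_u(z)$ converges to $m_\rho(z)=\int e^{za}dF_\rho$ with its first two derivatives, uniformly in these $u$ and $z$. In particular, $F_\rho$ is a probability law with $m_\rho(u_\rho)=1$ and $m_\rho'(u_\rho)>0$.

If $\rho>0$, then $\partial_u^2K_n\ge cn$ on $\cU$. If $\rho=0$, then $\partial_u\partial_bK_n\sim nI$ and $\sigma^2=N^2\sum_jw_j^2(e^{ua_j}-1)^2\le Cn^{2-4\gamma}$. In both cases \eqref{eq:J2} gives $J_n''\ge2n^{3\gamma}$ in the interior of $\cU$. By convexity,
\begin{equation}\label{eq:gap}
uh-J_n(u)\le\Psi_n(h)-n^{3\gamma}\eta\,|u-u^*|\qquad(u\ge\lambda_n,\ u\notin\cU).
\end{equation}

\emph{Step 3: A set of regular baselines.}
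Let $\Delta_u(z)=N^{-1}\sum_jE_je^{za_j}-\bar m_u(z)$, and let $\cG$ be the event that
\[
\sup_{0\le z\le u_\rho+2\varepsilon}|\Delta_u(z)|\le n^{-\gamma}\quad\text{for some }u\in\cU .
\]
Under $\Prob_u$ we have $\Delta_u(z)=\sum_jw_je^{za_j}(\xi_j-1)$. By Step~2, $\Delta_u(z)$ and $\Delta_u'(z)$ have $L^p$ norms $O(n^{-2\gamma})$ for every $p$. Since $\sup|\Delta_u|\le|\Delta_u(0)|+\int|\Delta_u'|$, Markov's inequality gives
\begin{equation}\label{eq:Gc}
\sup_{u\in\cU}\Prob_u(\cG^c)=O(n^{-p})\quad\text{for every }p .
\end{equation}

On $\cG$, $m_\W\to m_\rho$ uniformly on $[0,u_\rho+2\varepsilon]$. Lemma~3 therefore applies along every sequence of points of $\cG$, and
\begin{equation}\label{eq:onG}
L(\W)=(1+o(1))\,\mathcal C(F_\rho)\,e^{h\Lambda}\quad\text{uniformly on }\cG .
\end{equation}
On $\cG$ we also have $Z/N\to m_\rho-1$ uniformly. Hence $Z'\ge cn$ and $0\le Z''\le Cn$ in a fixed neighborhood of $u_\rho$. For the $u$ in the definition of $\cG$, $|Z(u)|\le2Nn^{-\gamma}$. As $\Lambda$ is the positive zero of $Z$, the difference $\delta=\Lambda-u^*$ satisfies
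\begin{equation}\label{eq:delta}
|\delta|\le\min\{2\eta,\ C|Z(u^*)|/n\}\quad\text{on }\cG .
\end{equation}

\emph{Step 4: The other baselines are negligible.}
Put $z_i=\lambda_n+i/n$. Let $\mathcal B_0=\{\Lambda<z_1\}$ and $\mathcal B_i=\{z_i\le\Lambda<z_{i+1}\}$ for $i\ge1$. By \eqref{eq:half} and \eqref{eq:tilt}, $d\Prob/d\Prob_{z_i}\le e^{-J_n(z_i)}$ on $\mathcal B_i$. For $i=0$ both sides equal one.

Since $e^{-u\kappa}\le D_j\le e^{ua_{\max}}$, under $\Prob_u$ we have $W_j\ge n^{-Cu}\xi_j/\sum_l\xi_l$. At least $cn$ of the $a_j$ exceed $c$. The corresponding ratios $\xi_j/\sum_l\xi_l$ sum to a beta variable whose second inverse moment is bounded. Hence $\E_u[V(\W)^{-2}]\le Cn^{Cu}$, where $\E_u$ denotes expectation under $\Prob_u$. Now \eqref{eq:crude} and the Cauchy--Schwarz inequality give
\[
\E[L(\W);\cG^c\cap\mathcal B_i]\le n^{C(1+z_i)}\,e^{z_ih-J_n(z_i)}\,\Prob_{z_i}(\cG^c)^{1/2}.
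\]
Sum over $i$, using \eqref{eq:Gc} when $z_i\in\cU$. For the other terms use \eqref{eq:gap} and $n^{3\gamma}\eta^2/\log n\to\infty$. We obtain
\begin{equation}\label{eq:negl}
\E[e^{h\Lambda};\cG^c]\le\E[L(\W);\cG^c]=o(e^{\Psi_n(h)}).
\end{equation}
By \eqref{eq:onG} and \eqref{eq:negl}, it remains to evaluate either $\E[e^{h\Lambda}]$ or $\E[e^{h\Lambda};\cG]$.

\emph{Step 5: The case $\rho>0$.}
By \eqref{eq:half} and \eqref{eq:tilt},
\[
\E[e^{h\Lambda}]=O(e^{h\lambda_n})+\int_{\lambda_n}^\infty he^{uh-J_n(u)}\,\E_u[e^{bZ(u)};Z(u)\le0]\,du .
\]
Here $\lambda_n\notin\cU$. By \eqref{eq:gap}, the first term and the integral outside $\cU$ are $o(e^{\Psi_n(h)})$.

Uniformly on $\cU$, the $y_j$ are bounded and $\nabla^2K_n/n\to\nabla^2K_\infty(u_\rho,b_\rho)$, so $\sigma^2$ and $J_n''$ are of order $n$. By \eqref{eq:norm} and Lyapunov's theorem, $Z(u)/\sigma$ is asymptotically standard normal under $\Prob_u$. Once $\max_jy_j^2\le\sigma^2/4$, concavity of the logarithm bounds the modulus of its characteristic function:
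\[
\prod_j(1+t^2y_j^2/\sigma^2)^{-1/2}\le(1+t^2/4)^{-2}.
\]
By Fourier inversion, its density converges uniformly to the normal density. Thus $\E_u[e^{bZ(u)};Z(u)\le0]\sim1/(b\sigma\sqrt{2\pi})$, uniformly on $\cU$. Since $\eta\sqrt n\to\infty$, Laplace's method and \eqref{eq:J2} give
\[
e^{-\Psi_n(h)}\,\E[e^{h\Lambda}]\sim\frac{h}{b\sigma\sqrt{J_n''}}\bigg|_{u=u^*}\longrightarrow\frac{\rho}{b_\rho\sqrt{-\det\nabla^2K_\infty(u_\rho,b_\rho)}} .
\]
This proves \eqref{eq:seq} for $\rho>0$.

\emph{Step 6: The case $\rho=0$.}
Here $Z$ need not be asymptotically normal, so we argue differently. Take $u=u^*$ and $b=b_n(u^*)\to0$. By \eqref{eq:J2},
\begin{equation}\label{eq:b}
h=bN\bar m_{u^*}'(u^*)\sim bnI .
\end{equation}
By \eqref{eq:tilt}, $\E[e^{h\Lambda};\cG]=e^{\Psi_n(h)}\,\E_{u^*}[e^\Xi;\cG]$, where $\Xi=h\delta+bZ(u^*)$. Expanding $Z(\Lambda)=0$ about $u^*$ shows that, on $\cG$,
\begin{equation}\label{eq:Xi}
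|\Xi|\le|Y||\delta|+Ch\delta^2,\qquad Y\triangleq bZ'(u^*)-h=\sum_ja_j\pi_j(\xi_j-1).
\end{equation}

We have $|y_j|\le1/b$ and $|y_j|\le2|e^{u^*a_j}-1|$. By (A), the latter numbers are uniformly integrable under $\nu_n$. Therefore
\[
b\sigma^2\le\sum_j2|e^{u^*a_j}-1|\,\min\{1,2b|e^{u^*a_j}-1|\}=o(n).
\]
For $0<r\le2\eta$, \eqref{eq:delta} and \eqref{eq:bern} give
\[
\Prob_{u^*}(\cG,|\delta|>r)\le2\exp\Big(-c\,bnr^2\min\Big\{\frac n{b\sigma^2},\frac1\eta\Big\}\Big)\le2e^{-\omega^2hr^2}
\]
for some sequence $\omega\to\infty$ with $\omega\le\log n$. For $r>2\eta$ the probability is zero.

Fix $t>0$ and put $r=\min\{2\eta,\sqrt{t/(\omega h)}\}$. Then $\Prob_{u^*}(\cG,|\delta|>r)\le2e^{-\omega t}$. The coefficients of $Y$ satisfy $\sum_ja_j^2\pi_j^2\le bN\bar m_{u^*}''(u^*)\le Ch$ and $\max_j|a_j\pi_j|\le C\log n$. So \eqref{eq:bern} gives
\[
\Prob_{u^*}(|Y|>t/r)\le2\exp\Big(-c\min\Big\{\frac{t^2}{hr^2},\frac t{r\log n}\Big\}\Big)\le2e^{-c\omega t}.
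\]
Also $Chr^2\le Ct/\omega\le t$. By \eqref{eq:Xi}, $\Prob_{u^*}(\cG,|\Xi|>2t)\le4e^{-c\omega t}$ for all $t>0$. Together with \eqref{eq:Gc}, this gives $\E_{u^*}[e^\Xi;\cG]\to1$, which proves \eqref{eq:seq} for $\rho=0$.
\end{proof}

\section{Proof of Theorem 4}\label{app:4}

\begin{proof}
First let $y<\infty$. Then $h/n\to0$, so by Theorem~3 it suffices to show that $\Psi_n(h)-\lambda h\to\Omega(y)$. Let $x_j=e^{\lambda a_j}=\theta(n/\max\{j,1\})^\lambda$ and $s_n^2=\sum_j(x_j-1)^2$. From $\sum_{j=1}^nj^{-\lambda}=n^\theta/\theta+\zeta(\lambda)+O(n^{-\lambda})$ we obtain
\begin{equation}\label{eq:zeta}
\sum_{j=0}^n(x_j-1)=\theta(1+\zeta(\lambda))\,n^\lambda+O(1).
\end{equation}
Moreover, $s_n^2$ is asymptotic to $n\lambda^2/(1-2\lambda)$ if $\lambda<1/2$, to $\frac14n\log n$ if $\lambda=1/2$, and to $\theta^2(1+\zeta(2\lambda))n^{2\lambda}$ if $\lambda>1/2$. In each case $n^\lambda+s_n=O(n/r_n)$.

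Let $u^*$ and $b=b_n(u^*)$ be as in Appendix~\ref{app:3}. Then $u^*\to\lambda$, and $b\sim h/(nI)=O(r_n/n)$ by \eqref{eq:b}. Hence
\[
|\partial_bK_n(\lambda,b)|\le\Big|\sum_j(x_j-1)\Big|+2bs_n^2=O(n/r_n).
\]
For $u$ between $\lambda$ and $u^*$, (A) gives $\partial_u\partial_bK_n(u,b)\sim nI$ and $\partial_u^2K_n(u,b)=O(bn)=O(h)$. Since $\partial_bK_n(u^*,b)=0$, it follows that $u^*-\lambda=O(1/r_n)$. Since $\partial_uK_n(u^*,b)=h$, Taylor's formula yields
\[
\Psi_n(h)-\lambda h=-K_n(\lambda,b)+O(h/r_n^2)=-b\sum_j(x_j-1)+\sum_j\phi\big(b(x_j-1)\big)+o(1).
\]

If $\lambda\le1/2$, then $bn^\lambda\to0$. The first sum contributes $o(1)$, and the second is $(1+o(1))b^2s_n^2/2\to\Omega(y)$.

If $\lambda>1/2$, then $b\theta n^\lambda\to v$. So $b(x_j-1)\to v\max\{j,1\}^{-\lambda}$ for each $j$, and $0\le\phi(b(x_j-1))\le C\max\{j,1\}^{-2\lambda}$. Dominated convergence and \eqref{eq:zeta} give the limit $\Omega(y)$. The bound $\sum_{j\le n}j^{-\lambda}\le\int_{1/2}^{n+1/2}t^{-\lambda}dt$ shows that $\zeta(\lambda)\le-2^{-\theta}/\theta<-1$. Thus $\Omega(y)>0$ for $y>0$ in this case as well.

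Now let $h/r_n\to\infty$. By Theorem~2 we may assume $h<H_n$. Then $n\to\infty$, and after passing to a subsequence, $h/n\to\rho\in[0,\alpha]$.

Suppose $\rho<\alpha$. The function $h\mapsto\Psi_n(h)-\lambda h$ is convex and vanishes at zero. By the case $y=1$,
\[
\Psi_n(h)-\lambda h\ge\frac h{r_n}\big(\Psi_n(r_n)-\lambda r_n\big)=\frac h{r_n}\big(\Omega(1)+o(1)\big)\to\infty ,
\]
and Theorem~3 gives the claim.

Suppose $\rho=\alpha$. Since $\Psi_\infty(0)=0$ and $\Psi_\infty'(t)=u_t>\lambda$ on $(0,\alpha)$, some $\rho'<\alpha$ has $\Psi_\infty(\rho')>\lambda\alpha$. The period is nondecreasing in the threshold. Theorem~3 at the threshold $\rho'n$ therefore gives $\FAP\ge\exp\{n\Psi_\infty(\rho')+o(n)\}$, while $\lambda h=\lambda\alpha n+o(n)$. The ratio again tends to infinity.

Every sequence of pairs $(n,h)$ with $h\to\infty$ has a subsequence along which $h/r_n$ converges in $[0,\infty]$. The limit of the ratio is then at least one, with equality exactly when $y=0$. Since $y=0$ is attained by taking $n$ large enough, both remaining assertions follow.
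\end{proof}

\end{document}
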